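# Policy Improvement under KL Greedification: Short Proofs for the Reverse and Forward Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate policy iteration often updates a policy by reducing a KL divergence to the Boltzmann distribution over its action values. Chan et al. (2022) proved that the resulting change in soft performance is a constant multiple of the average reduction in reverse KL. They also proved that a reduction in forward KL can be harmful, while a large enough one is safe. We give short, self-contained proofs of all three results. The reverse KL identity follows by taking one expectation over a single transition. This streamlines the shortest earlier argument we know, but uses no new technique. The gains are larger for the forward KL. A permutation of four probabilities replaces a two-parameter limiting argument and works at every temperature. The sufficient condition follows from one subtraction and Pinsker's inequality, with a better threshold and one hypothesis fewer.

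## 1. Introduction

Policy iteration evaluates a policy and then replaces it with one that is greedy for the resulting values. Under entropy regularization, the greedy policy is a Boltzmann distribution. A parameterized policy usually cannot represent that distribution, so algorithms move towards it by reducing either the reverse KL (RKL) or the forward KL (FKL). Whether such a step improves the policy depends on this choice.

Haarnoja et al. (2018) obtained improvement by minimizing the RKL in every state. The main theorem of Chan et al. (2022), their proposition *Improvement Under Average RKL Reduction*, is an exact identity. It shows that reducing the RKL on average, under the new policy's state distribution, is necessary and sufficient for improvement. They contrast it with two results for the FKL: a counterexample and a sufficient condition.

Their proof of the identity has two stages. The first telescopes along trajectories to get a soft version of the performance difference lemma (Kakade and Langford, 2002), involving a soft advantage and the divergence between the two policies. The second cancels the terms containing the old policy's log-density and regroups what remains. Related formulas were known when the old policy is optimal (Mei et al., 2020, Lemma 26) and for natural policy gradient steps (Cen et al., 2020, Lemma 1). Such formulas remain in use (Chen et al., 2026; Zykova-Myzina et al., 2026).

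The closest work is O'Donoghue (2022, Lemma 1), who proves a regularized performance difference lemma with no divergence between the policies; see also Liu et al. (2024, Lemma 6.1). Expanding the RKL in that lemma gives the shortest earlier route to the identity that we know. His proof applies the flow equation of the state distribution to the difference of the two value functions. It then eliminates the new value function through its Bellman equation. We apply the flow equation to the old value function alone, so nothing needs to be eliminated. This use of the flow equation is taken from Achiam et al. (2017, Lemma 1), and is an averaged form of potential-based shaping (Ng et al., 1999). For the two FKL results, we know of no proofs other than the original ones.

Our contributions are the following.

1. We prove the RKL identity directly from the definitions, for general state and action spaces and possibly unbounded rewards.
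2. We derive its extension to estimated action values, and show that the bound under the old state distribution is a special case of that extension. This halves the error term in the bound.
3. We give an explicit FKL counterexample that needs no limits and no evaluation of an entropy. One pair of policies serves for all temperatures, including zero.
4. We prove the sufficient condition for the FKL without assuming that the FKL decreases in every state.

No result of Chan et al. and no performance difference lemma is used. Comparisons with their statements refer to the arXiv version.

## 2. Problem Formulation

Consider a Markov decision process (MDP) with measurable state and action spaces $\mathcal S$ and $\mathcal A$, reward $r$, transition kernel $p$, start distribution $\rho_0$ and discount $\gamma\in[0,1)$. A policy $\pi(\cdot\mid s)$ is a measurable density with respect to a fixed $\sigma$-finite measure on $\mathcal A$, which is counting measure when $\mathcal A$ is finite. We write

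$$\mathbb E_\pi f(s):=\int_{\mathcal A}\pi(a\mid s)f(s,a)\,da,\qquad \mathcal H^\pi(s):=-\int_{\mathcal A}\pi(a\mid s)\log\pi(a\mid s)\,da .$$

At temperature $\tau\ge0$, the soft values are

$$V^\pi_\tau(s):=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(S_t,A_t)+\tau\mathcal H^\pi(S_t)\big)\,\Big|\,S_0=s\Big],$$

$$Q^\pi_\tau(s,a):=r(s,a)+\gamma\int V^\pi_\tau(s')\,p(ds'\mid s,a),$$

where the trajectory follows $\pi$. Separating the term $t=0$ gives the Bellman equation

$$V^\pi_\tau=\mathbb E_\pi Q^\pi_\tau+\tau\mathcal H^\pi. \tag{1}$$

With $S_0\sim\rho_0$, the soft performance and the discounted state distribution are

$$\eta_\tau(\pi):=\mathbb E[V^\pi_\tau(S_0)],\qquad d^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(S_t).$$

In terms of $d^\pi$, the definition of $\eta_\tau$ reads

$$(1-\gamma)\,\eta_\tau(\pi)=\mathbb E_{S\sim d^\pi,\,A\sim\pi(\cdot\mid S)}\big[r(S,A)+\tau\mathcal H^\pi(S)\big]. \tag{2}$$

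## 3. Approximate Greedification

For $\tau>0$ and an action-value function $Q$, the target of greedification is the Boltzmann policy

$$B(a\mid s):=\frac{e^{Q(s,a)/\tau}}{Z(s)},\qquad Z(s):=\int_{\mathcal A}e^{Q(s,a)/\tau}\,da .$$

The two objectives are

$$\mathrm{RKL}^\pi(s):=\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,B(\cdot\mid s)\big),\qquad \mathrm{FKL}^\pi(s):=\mathrm{KL}\big(B(\cdot\mid s)\,\|\,\pi(\cdot\mid s)\big).$$

Substituting $\tau\log B=Q-\tau\log Z$ gives the usual expansion

$$\tau\,\mathrm{RKL}^\pi=\tau\log Z-\mathbb E_\pi Q-\tau\mathcal H^\pi. \tag{3}$$

For $\tau=0$ and finite $\mathcal A$, let $B(\cdot\mid s)$ be uniform on the maximizers of $Q(s,\cdot)$. The FKL is then the Hard FKL of Chan et al., up to a term that does not depend on $\pi$.

## 4. Theoretical Results on Policy Improvement

We first fix the assumptions, then treat the RKL and its extensions, and finally turn to the FKL. The proofs appear in the same order in Appendix A.

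### 4.1 Notation and Assumptions

Fix policies $\pi_{\rm old}$ and $\pi_{\rm new}$, abbreviated to "old" and "new" in subscripts and superscripts. From now on $V:=V^{\rm old}_\tau$ and $Q:=Q^{\rm old}_\tau$, and $B$ is the Boltzmann policy for this $Q$. The two reductions are

$$\Delta\mathrm{RKL}:=\mathrm{RKL}^{\rm old}-\mathrm{RKL}^{\rm new},\qquad \Delta\mathrm{FKL}:=\mathrm{FKL}^{\rm old}-\mathrm{FKL}^{\rm new}.$$

Unless indicated otherwise, expectations are over the single transition

$$S\sim d^{\rm new},\qquad A\sim\pi_{\rm new}(\cdot\mid S),\qquad S'\sim p(\cdot\mid S,A).$$

Chan et al. assume finite entropies and leave the integrability conditions for general spaces implicit. We state them explicitly and assume them throughout.

**Assumption 1.**

(i) *At every state, both policies have finite entropy and a finite expected discounted sum of $|r|+\tau|\mathcal H^\pi|$. The function $Q(s,\cdot)$ is finite and integrable under both policies, and $Z(s)<\infty$ when $\tau>0$.*

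(ii) *The random variables $r(S,A)$, $\mathcal H^{\rm new}(S)$ and $V(S)$ are integrable.*

The assumption is automatic for finitely many actions and bounded rewards. It also holds for bounded rewards and bounded entropies on an action space of finite measure. Part (i) makes the values and the reverse divergences finite. Part (ii) is also needed in the original proof, which takes the expectations of $Q$, $V$ and $\log\pi_{\rm new}$ separately. Appendix A.1 shows that the identity can fail without it.

### 4.2 Policy Improvement with the RKL

The reason for the identity is that $\tau\,\Delta\mathrm{RKL}$ is the new policy's expected one-step soft reward, shifted by $\gamma V(S')-V(S)$. Under $d^{\rm new}$, the reward averages to $(1-\gamma)\eta_\tau(\pi_{\rm new})$ and the shift averages to $-(1-\gamma)\eta_\tau(\pi_{\rm old})$.

**Proposition 2 (The RKL Identity; Chan et al., 2022).** *For $\tau>0$,*

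$$\eta_\tau(\pi_{\rm new})-\eta_\tau(\pi_{\rm old})=\frac{\tau}{1-\gamma}\,\mathbb E[\Delta\mathrm{RKL}(S)]. \tag{4}$$

*In particular, $\eta_\tau(\pi_{\rm new})\ge\eta_\tau(\pi_{\rm old})$ exactly when $\mathbb E[\Delta\mathrm{RKL}(S)]\ge0$.*

The proof never averages $\log\pi_{\rm old}$ under $\pi_{\rm new}$. It therefore covers the case $\mathrm{KL}(\pi_{\rm new}\|\pi_{\rm old})=\infty$, where the original intermediate lemma takes the form $\infty-\infty$. It also needs no bound on the log-densities, a condition that fails for squashed Gaussian policies (Zorba and Valko, 2026).

#### 4.2.1 Extension to Estimated Action Values

Suppose the target is built from an estimate $\hat Q=Q+\epsilon$ with a finite partition function. Let $\hat\Delta\mathrm{RKL}$ be the reduction in RKL to that target. Assume that $\mathbb E_{\rm old}|\epsilon|$ and $\mathbb E_{\rm new}|\epsilon|$ are finite and $d^{\rm new}$-integrable.

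**Corollary 3 (Estimated Action Values).** *Let $\tau>0$ and $\bar\epsilon:=\mathbb E[\mathbb E_{\rm new}\epsilon(S)-\mathbb E_{\rm old}\epsilon(S)]$. Then*

$$(1-\gamma)\big(\eta_\tau(\pi_{\rm new})-\eta_\tau(\pi_{\rm old})\big)=\tau\,\mathbb E[\hat\Delta\mathrm{RKL}(S)]-\bar\epsilon .$$

This is the *Approximate Soft Performance Difference* lemma of Chan et al., with one correction: their statement omits a factor $1/(1-\gamma)$ on $\bar\epsilon$.

#### 4.2.2 Extension to the Old State Distribution

To obtain a weighting by $d^{\rm old}$, we exchange the two policies and regard $Q^{\rm old}_\tau$ as an estimate of $Q^{\rm new}_\tau$.

**Corollary 4 (Weighting by $d^{\rm old}$).** *Let $\tau>0$, let $\mathcal A$ be finite and let $|r|\le r_{\max}$. Put $V_{\max}:=(r_{\max}+\tau\log|\mathcal A|)/(1-\gamma)$. If $\mathrm{KL}(\pi_{\rm new}\|\pi_{\rm old})\le\alpha$ in every state, then*

$$\Big|(1-\gamma)\big(\eta_\tau(\pi_{\rm new})-\eta_\tau(\pi_{\rm old})\big)-\tau\,\mathbb E_{S\sim d^{\rm old}}[\Delta\mathrm{RKL}(S)]\Big|\le2V_{\max}\sqrt{2\alpha}.$$

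Chan et al. prove the corresponding lower bound by a separate calculation with soft advantages. Their error term is $4V_{\max}\sqrt{2\alpha}$.

### 4.3 Policy Improvement with the FKL

#### 4.3.1 A Counterexample for All Temperatures

When two actions have equal value, the expected reward depends on the *sum* of their probabilities, while the FKL depends on the *product*. We lower the sum and raise the product. Doing so by a permutation leaves the entropy unchanged.

**Proposition 5 (FKL Reduction Can Be Harmful).** *Take $\gamma\in(0,1)$, one state, and four actions with rewards $(1,1,0,0)$. Let*

$$\pi_{\rm old}=\tfrac1{11}(1,5,2,3),\qquad \pi_{\rm new}=\tfrac1{11}(2,3,1,5).$$

*For every $\tau\ge0$ we have $\Delta\mathrm{FKL}>0$. Nevertheless $Q^{\rm new}_\tau<Q^{\rm old}_\tau$ for every action, $V^{\rm new}_\tau<V^{\rm old}_\tau$, and $\eta_\tau(\pi_{\rm new})<\eta_\tau(\pi_{\rm old})$.*

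This implies the *FKL Counterexample* of Chan et al., in which the policies may depend on $\tau$. Their statement includes $\tau=0$, but their two-action construction needs $\tau>0$. With two actions of unequal reward, reducing the Hard FKL raises the probability of the better one.

#### 4.3.2 Improvement under a Large FKL Reduction

A policy with small FKL has nearly the same expected action value as $B$. By (3), the rest of its RKL is a difference of entropies, which is at most $\mathcal H^B$ when $\mathcal A$ is finite.

**Proposition 6 (Sufficient FKL Reduction).** *Let $\tau>0$, let $\mathcal A$ be finite and let $0<\|Q\|_\infty<\infty$. Put $m:=\mathbb E[\mathrm{RKL}^{\rm old}(S)-\mathcal H^B(S)]$. Then*

$$(1-\gamma)\big(\eta_\tau(\pi_{\rm new})-\eta_\tau(\pi_{\rm old})\big)\ge\tau m-\|Q\|_\infty\sqrt{2\,\mathbb E[\mathrm{FKL}^{\rm new}(S)]}. \tag{5}$$

*In particular, put $c:=\mathbb E[\mathrm{RKL}^{\rm old}(S)+\mathbb E_B\log\pi_{\rm old}(S)]$. Then $\eta_\tau(\pi_{\rm new})\ge\eta_\tau(\pi_{\rm old})$ whenever*

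$$c\ge0\quad\text{and}\quad\mathbb E[\Delta\mathrm{FKL}(S)]\ge\mathbb E[\mathrm{FKL}^{\rm old}(S)]-\frac12\Big(\frac{\tau c}{\|Q\|_\infty}\Big)^2. \tag{6}$$

In *Improvement Under Average Sufficient FKL Reduction*, Chan et al. assume (6) and also $\Delta\mathrm{FKL}\ge0$ in every state. Proposition 6 shows that the latter assumption is unnecessary. It also shows that $c$ can be replaced by $m$, which exceeds it by $\mathbb E[\mathrm{FKL}^{\rm old}(S)]$.

## 5. Discussion and Conclusion

**For the RKL**, the statement involves three constructed objects: the Boltzmann policy, the old values and the new state distribution. The proof uses the defining relation of each. Compared with the original, it has no soft advantage, no divergence between the policies and no telescoping series. Compared with the route through O'Donoghue (2022), it omits the Bellman equation of the new policy and an inessential matrix inverse. This second saving is small, since that route was already short.

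**For the FKL**, the arguments themselves change. The original counterexample sends one probability to zero to make a divergence blow up, and tunes a second to control the entropy bonus. Here the verification reduces to $2\cdot3>1\cdot5$ and $2+3<1+5$. The original sufficient condition also rests on Pinsker's inequality. It reaches its conclusion through an auxiliary lemma that compares cross-entropies state by state, followed by Jensen's inequality. Here the cross-entropies are never compared, which is why the statewise hypothesis disappears.

Proposition 6 still needs finitely many actions, because it discards a nonnegative entropy. It also gives no guarantee of improvement when $m<0$. The original result shares both limitations.

## Appendix A. Proofs

### A.1 Proofs for Section 4.2: The RKL Identity

**Proof of Proposition 2.** Separating the term $t=0$ in the definition of $d^{\rm new}$ gives the flow equation

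$$\mathrm{Law}(S)=(1-\gamma)\rho_0+\gamma\,\mathrm{Law}(S'). \tag{7}$$

Subtract (3) for $\pi_{\rm new}$ from (3) for $\pi_{\rm old}$. In each state $\log Z$ cancels, and the old policy's terms sum to $-V$ by (1). Hence

$$\begin{aligned}
\tau\,\mathbb E[\Delta\mathrm{RKL}(S)]
&=\mathbb E\big[Q(S,A)+\tau\mathcal H^{\rm new}(S)-V(S)\big]\\
&=\mathbb E\big[r(S,A)+\tau\mathcal H^{\rm new}(S)\big]-\mathbb E\big[V(S)-\gamma V(S')\big]&&\triangleright\ \text{definition of }Q\\
&=(1-\gamma)\,\eta_\tau(\pi_{\rm new})-(1-\gamma)\,\eta_\tau(\pi_{\rm old}).&&\triangleright\ \text{(2) and (7)}
\end{aligned}$$

Every term is integrable, by Assumption 1(ii) and by (7) applied to $|V|$. The equivalence follows because $\tau/(1-\gamma)>0$. ∎

*Remark.* A familiar kind of example shows that integrability of $V(S)$ cannot simply be dropped. Let $0<\gamma<1$ and start in state $0$. In state $n$, the action "continue" pays $0$ and leads to $n+1$. The action "stop" pays $\gamma^{-n}$ and leads to an absorbing state with zero reward. Let $\pi_{\rm old}$ always stop and $\pi_{\rm new}$ always continue. In each state both actions have the same $Q$-value, so $B$ is uniform and $\Delta\mathrm{RKL}=0$. Yet $\eta_\tau(\pi_{\rm old})=1$ and $\eta_\tau(\pi_{\rm new})=0$.

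### A.2 Proofs for Sections 4.2.1 and 4.2.2: The Extensions

**Proof of Corollary 3.** Applying (3) with $\hat Q$ and with $Q$ gives

$$\tau\,\hat\Delta\mathrm{RKL}=\tau\,\Delta\mathrm{RKL}+\mathbb E_{\rm new}\epsilon-\mathbb E_{\rm old}\epsilon. \tag{8}$$

Average over $S$ and use (4). ∎

Corollary 4 and Proposition 6 use Pinsker's inequality in the following form. For probability measures $\mu,\nu$ and bounded measurable $f$,

$$\Big|\int f\,d\mu-\int f\,d\nu\Big|\le\|f\|_\infty\sqrt{2\,\mathrm{KL}(\mu\|\nu)}. \tag{9}$$

For completeness, we recall the standard proof (Boucheron et al., 2013, Chapter 4). Assume the divergence is finite, and let $\psi(\lambda):=\log\int e^{\lambda f}d\nu$. Its second derivative is a variance of $f$, so it is at most $\|f\|_\infty^2$. Jensen's inequality and Taylor's theorem give

$$\lambda\int f\,d\mu-\mathrm{KL}(\mu\|\nu)\le\psi(\lambda)\le\lambda\int f\,d\nu+\tfrac12\lambda^2\|f\|_\infty^2 .$$

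Optimizing over $\lambda\in\mathbb R$ yields (9).

**Proof of Corollary 4.** Apply Corollary 3 with the policies exchanged and with $\hat Q=Q^{\rm old}_\tau$, so that $\epsilon=Q^{\rm old}_\tau-Q^{\rm new}_\tau$. The estimated reduction is then $-\Delta\mathrm{RKL}$, and so

$$(1-\gamma)\big(\eta_\tau(\pi_{\rm new})-\eta_\tau(\pi_{\rm old})\big)=\mathbb E_{S\sim d^{\rm old}}\big[\tau\,\Delta\mathrm{RKL}(S)+\mathbb E_{\rm old}\epsilon(S)-\mathbb E_{\rm new}\epsilon(S)\big].$$

Every policy satisfies $|Q^\pi_\tau|\le r_{\max}+\gamma V_{\max}\le V_{\max}$, so $\|\epsilon\|_\infty\le2V_{\max}$. By (9), $|\mathbb E_{\rm old}\epsilon-\mathbb E_{\rm new}\epsilon|\le2V_{\max}\sqrt{2\alpha}$ in every state. ∎

Substituting (8) into Corollary 4 gives the version with both estimated action values and the weighting $d^{\rm old}$.

### A.3 Proofs for Section 4.3: The FKL Results

**Proof of Proposition 5.** With one state, $Q$ is $r$ plus a constant. So for every $\tau\ge0$ we have $B=(u,u,v,v)$ with $u>v$, and

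$$\Delta\mathrm{FKL}=\sum_aB(a)\log\frac{\pi_{\rm new}(a)}{\pi_{\rm old}(a)}=(u-v)\log\frac{2\cdot3}{1\cdot5}>0 .$$

The policies are permutations of each other, so their entropies agree. Their expected rewards are $6/11$ and $5/11$. Therefore

$$\eta_\tau(\pi_{\rm new})-\eta_\tau(\pi_{\rm old})=V^{\rm new}_\tau-V^{\rm old}_\tau=-\frac1{11(1-\gamma)}<0 .$$

Finally, $Q^{\rm new}_\tau-Q^{\rm old}_\tau=\gamma\,(V^{\rm new}_\tau-V^{\rm old}_\tau)<0$. ∎

**Proof of Proposition 6.** All entropies and reverse divergences are bounded, because $\mathcal A$ is finite and $Q$ is bounded. Subtract (3) for $\pi=B$, whose left side is zero, from (3) for $\pi_{\rm new}$:

$$\tau\,\mathrm{RKL}^{\rm new}=\mathbb E_BQ-\mathbb E_{\rm new}Q+\tau\mathcal H^B-\tau\mathcal H^{\rm new}.$$

Drop the last term, since $\mathcal H^{\rm new}\ge0$, and average over $S$. The state-action distributions $d^{\rm new}\otimes B$ and $d^{\rm new}\otimes\pi_{\rm new}$ have KL divergence $\mathbb E[\mathrm{FKL}^{\rm new}(S)]$. So (9) with $f=Q$ gives

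$$\tau\,\mathbb E[\mathrm{RKL}^{\rm new}(S)]\le\|Q\|_\infty\sqrt{2\,\mathbb E[\mathrm{FKL}^{\rm new}(S)]}+\tau\,\mathbb E[\mathcal H^B(S)].$$

Inserting this in (4) proves (5).

By the definition of the FKL, $c=m-\mathbb E[\mathrm{FKL}^{\rm old}(S)]\le m$. If $c\ge0$, then $\mathbb E[\mathrm{FKL}^{\rm old}(S)]$ is finite and cancels from (6), leaving

$$\|Q\|_\infty\sqrt{2\,\mathbb E[\mathrm{FKL}^{\rm new}(S)]}\le\tau c\le\tau m .$$

The right side of (5) is therefore nonnegative. ∎
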